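# Bootstrap central limit theorems for Harris recurrent Markov chains over all Donsker classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider positive Harris chains satisfying a one-step minorization. We prove that the approximate regenerative block bootstrap is valid over every class of functions for which the chain itself satisfies the uniform central limit theorem. No entropy condition is added, and no moment condition on the envelope or on the return times. The regeneration probabilities may be estimated from the same trajectory in an arbitrary way. An average estimation error $o(1/\log\log n)$ is always sufficient, while $O(1/\log\log n)$ is not. If the estimates are bounded below on a fixed set, no rate is needed. Finally, a histogram estimator makes the bootstrap valid for every such chain, without any density or smoothness assumption.

**MSC:** Primary 62G09; secondary 60F17, 60J05.

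**Keywords:** Bootstrap, Markov chains, Nummelin splitting, Donsker classes, multiplier inequalities, square variation.

## 1. Introduction

For independent observations, Giné and Zinn (1990) showed that the bootstrap of the empirical process works over every Donsker class. A Markov chain with an atom falls into independent cycles, and these can be resampled in place of single observations. This idea was developed by Datta and McCormick (1993). Uniform versions were obtained by Radulović (2004) for countable chains and by Gorst-Rasmussen and Bøgsted (2009) for regenerative sequences.

A general Harris chain acquires an atom through the splitting of Nummelin (1978), but its regeneration times then depend on the unknown kernel. Bertail and Clémençon (2006) estimated the kernel and resampled the resulting approximate cycles. Their procedure is the approximate regenerative block bootstrap (ARBB). Its blocks are neither independent nor identically distributed, since every cut depends on the whole trajectory.

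The work closest to ours is Ciołek (2016), where a uniform central limit theorem for the ARBB is given. There the class has a finite uniform entropy integral, and is either bounded or has an envelope with $2+\gamma$ moments over a cycle. Return times have four moments. On the small set, the transition density is bounded above and below and is estimated in supremum norm at a polynomial rate. Later, Soukarieh and Bouzebda (2022) studied weighted bootstraps of Markov $U$-processes. Choi and Ciołek (2025) obtained finite-sample bounds for a Gaussian multiplier version of the ARBB over VC type classes that may grow with $n$. They assume exponential moments of the regeneration times and similar conditions on the density and its estimator.

This paper shows that, for a fixed class, none of these restrictions is needed. Theorem 4.2 proves that the ARBB is valid whenever the original empirical process converges, under two conditions on the estimated regeneration probabilities. Theorems 4.3 and 4.4 identify $1/\log\log n$ as the exact accuracy threshold for unrestricted estimators. Theorem 4.6 gives a single estimator that works for all chains with the given minorization.

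The main new tool is a multiplier inequality for sums whose blocks are chosen after seeing the data. Its proof combines a square variation bound, in the spirit of Lewko and Lewko (2015), with comparison and concentration theorems of Talagrand (1994, 1995).

Section 2 describes the exact and estimated blocks. Section 3 recalls the algorithm and states our assumptions. Section 4 contains the main results, and Section 5 applies them to differentiable functionals. The multiplier inequality is proved in the Appendix.

## 2. Preliminaries

Let $X=(X_i)_{i\ge0}$ be a positive Harris recurrent chain on a countably generated space $(E,\mathcal E)$, with kernel $\Pi$, invariant probability $\mu$ and arbitrary initial law. As in Ciołek (2016), we assume a one-step minorization
$$\Pi(x,\cdot)\ge\delta\,\Phi(\cdot),\qquad x\in S,\tag{2.1}$$
where $\mu(S)>0$, $0<\delta\le1$ and $\Phi$ is a probability measure. The triple $(S,\delta,\Phi)$ is known.

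We write $\bar f=f-\mu(f)$. Throughout, $\mathcal F$ is a class of $\mu$-integrable functions with $\sup_{f\in\mathcal F}|\bar f(x)|<\infty$ for every $x$. It is assumed permissible, so that the suprema below are measurable. The norm of $\ell^\infty(\mathcal F)$ is $\|\cdot\|$. Set
$$W_t(f)=\sum_{i=1}^t\bar f(X_i),\qquad \mathbb Z_n=W_n/\sqrt n .$$

**Definition 2.1.** The class $\mathcal F$ is *Donsker for $X$* if $\mathbb Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit.

### 2.1. The splitting technique and regeneration blocks

We use the retrospective form of the splitting (see Mykland, Tierney and Yu (1995)). Choose a measurable $r:E^2\to[0,1]$, vanishing for $x\notin S$, such that
$$r(x,y)\Pi(x,dy)=\delta 1_S(x)\Phi(dy).$$
Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of $X$. Put $r_i=r(X_i,X_{i+1})$ and $Y_i=1\{U_i\le r_i\}$. At each visit to $S$, whatever the past, $Y_i=1$ with probability $\delta$, and in that case the chain restarts from $\Phi$.

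Let $\tau_1<\tau_2<\cdots$ be the times at which $Y_i=1$, and let $l_t$ count those not exceeding $t$. The blocks $B_j=(X_{\tau_j+1},\dots,X_{\tau_{j+1}})$, $j\ge1$, are i.i.d. We also put $B_0=(X_1,\dots,X_{\tau_1})$. For a block $B$, let $\ell(B)$ be its length, $f(B)$ the sum of $f$ over it, and $N(B)=1_S(B)$ its number of visits to $S$.

The following facts are standard (Meyn and Tweedie (2009)). We have $m=\mathbb E\ell(B_1)<\infty$, $\mathbb Ef(B_1)=m\mu(f)$ and $l_n/n\to1/m$ a.s. The variable $N(B_1)$ is geometric, and the last point of $B_1$ has law $\mu(\cdot\mid S)$. Define
$$\xi_j(f)=\bar f(B_j),\qquad T_k=\xi_1+\dots+\xi_k .$$

An estimated cut may fall inside a true block, so we need the law of incomplete blocks. If $N(B)>k\ge1$, let $B^{(k)}$ be the initial segment of $B$ ending at its $(N(B)-k)$-th visit to $S$. Put $\xi_j^{(k)}(f)=\bar f(B_j^{(k)})$ if $N(B_j)>k$, and $\xi_j^{(k)}=0$ otherwise.

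**Lemma 2.2.** *For $k\ge1$, $\ \mathbb P(N(B_1)>k,\ B_1^{(k)}\in\cdot)=(1-\delta)^k\,\mathbb P(B_1\in\cdot)$.*

*Proof.* Start with $X_1\sim\Phi$, so that $B_0$ has the law of $B_1$. For a measurable $A\subset E^t$, consider the event
$$\{(X_1,\dots,X_t)\in A,\ X_t\in S,\ Y_1=\dots=Y_{t-1}=0\}.$$
We have $B_0\in A$ exactly when this event occurs and $Y_t=1$. We have $B_0^{(k)}\in A$ exactly when it occurs and the values of $Y$ at the visits to $S$ from time $t$ on begin with $k$ zeros and a one. The conditional probabilities are $\delta$ and $(1-\delta)^k\delta$. ∎

Let $a(t)=(l_t-1)_+$. For $t\le n$ with $X_t\in S$,
$$W_t=W_{t\wedge\tau_1}+T_{a(t)}+R_t,\tag{2.2}$$
where $R_t$ is either zero or one of the $\xi_j^{(k)}$ with $j\le n$. Different times $t$ correspond to different pairs $(j,k)$.

### 2.2. Estimated blocks

Let $\hat r_1,\dots,\hat r_n\in[0,1]$ be any measurable functions of $X_1,\dots,X_{n+1}$ such that $\hat r_i=0$ when $X_i\notin S$. If $\Phi$ has density $\phi$ and the transition density is estimated by $p_n\ge\delta\phi$, the usual choice is
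$$\hat r_i=1_S(X_i)\,\delta\phi(X_{i+1})/p_n(X_i,X_{i+1}).\tag{2.3}$$
Following Bertail and Clémençon (2006), we couple the two splittings, setting $\hat Y_i=1\{U_i\le\hat r_i\}$. Let $\hat\tau_1<\dots<\hat\tau_{k_n+1}$ be the times $i\le n$ at which $\hat Y_i=1$. The *pseudo-blocks* are $\hat B_j=(X_{\hat\tau_j+1},\dots,X_{\hat\tau_{j+1}})$, $1\le j\le k_n$. Put
$$\hat n=\sum_j\ell(\hat B_j),\qquad\hat\mu_n(f)=\frac1{\hat n}\sum_jf(\hat B_j),\qquad\hat{\mathbb Z}_n=\sqrt{\hat n}\,(\hat\mu_n-\mu).$$
If there is no pseudo-block, the processes built from pseudo-blocks are set to zero.

## 3. Bootstrap methods with estimated regeneration times

### 3.1. ARBB method

**Algorithm 3.1** (Bertail and Clémençon (2006)).

1. Draw $B_1^*,B_2^*,\dots$ independently and uniformly from $\hat B_1,\dots,\hat B_{k_n}$.
2. Let $k^*$ be the largest $k$ with $\sum_{i\le k}\ell(B_i^*)\le n$, and let $n^*=\sum_{i\le k^*}\ell(B_i^*)$.
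3. Compute $\mu_n^*(f)=\sum_{i\le k^*}f(B_i^*)/n^*$ and $\mathbb Z_n^*=\sqrt{n^*}(\mu_n^*-\hat\mu_n)$.

We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given $(X,U)$. The symbols $\mathbb P$, $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to all the randomness. We say that $\mathbb Z_n^*$ *converges conditionally* to $\mathbb G$ if
$$\sup_{b\in BL_1}|\mathbb E^*b(\mathbb Z_n^*)-\mathbb Eb(\mathbb G)|\to0$$
in outer probability, where $BL_1$ is the set of 1-Lipschitz functions from $\ell^\infty(\mathcal F)$ to $[-1,1]$.

### 3.2. Assumptions and preliminary results

Put $L(x)=\log\log(x+16)$ and $\psi(x)=xL(x)$. Let $\kappa_j$ be the number of true regeneration times in $(\hat\tau_j,\hat\tau_{j+1}]$. We use two assumptions.

$\mathcal H_1$. The average error $\Delta_n=n^{-1}\sum_{i\le n}|\hat r_i-r_i|$ tends to zero in probability.

$\mathcal H_2$. For every $\varepsilon>0$,
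$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sum_{j\le k_n}\psi(\kappa_j)1\{\kappa_j>M\}>\varepsilon n\Big)=0 .$$

The second assumption limits long runs of missed regenerations. Simple sufficient conditions are given in Theorem 4.3.

When the $\xi_1(f)$ are square integrable, define
$$\rho(f,g)^2=m^{-1}\mathbb E\,\xi_1(f-g)^2,\qquad\|z\|_\eta=\sup_{\rho(f,g)<\eta}|z(f)-z(g)| .$$
The next statement collects consequences of Lemmas 2.3.9, 2.3.11 and 2.9.1 of van der Vaart and Wellner (1996).

**Lemma 3.2.** *Suppose that $T_k/\sqrt k$ converges weakly to a tight limit. Then $\mathbb P(\|\xi_1\|>x)=o(x^{-2})$ and $\sup_k\mathbb E\|T_k\|/\sqrt k<\infty$. Let $w_j$ be i.i.d. centred variables with a third moment, independent of the $\xi_j$, and put $\omega_\eta(k)=\mathbb E\|\sum_{j\le k}w_j\xi_j\|_\eta$. Then*
$$\sup_{k,\eta}\frac{\omega_\eta(k)}{\sqrt k}<\infty,\qquad\lim_{\eta\to0}\limsup_{k\to\infty}\frac{\omega_\eta(k)}{\sqrt k}=0.\tag{3.1}$$

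In this situation Doob's inequality gives $\mathbb P(\max_{k\le\varepsilon n}\|T_k\|>x\sqrt n)\le C\sqrt\varepsilon/x$. Hence, for arbitrary random indices $a_n$,
$$a_n/n\to s\ \text{ in probability}\quad\Longrightarrow\quad\|T_{a_n}-T_{\lfloor sn\rfloor}\|=o_{\mathbb P}(\sqrt n).\tag{3.2}$$

Versions of the following equivalence appear in Tsai (1998), Chen (1999) and Bednorz, Łatuszyński and Latała (2008). We prove it in the generality that we need.

**Lemma 3.3.** *The class $\mathcal F$ is Donsker for $X$ if and only if $T_k/\sqrt k$ converges weakly to a tight limit. In that case $(\mathcal F,\rho)$ is totally bounded. The limit $\mathbb G$ of $\mathbb Z_n$ is centred Gaussian, with covariance $m^{-1}\mathbb E\xi_1(f)\xi_1(g)$ and uniformly $\rho$-continuous paths.*

*Proof.* Let $H(x)=\sup_f|\bar f(x)|$. Summing over the starting time of the block that contains time $n$, we get
$$\mathbb P(n>\tau_1,\ H(\text{that block})>M)\le\mathbb E\big[\ell(B_1)1\{H(B_1)>M\}\big].$$
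The right side tends to zero as $M\to\infty$. Thus $\|W_n-T_{a(n)}\|$ and $\|W_{n+1}-W_n\|$ are $O_{\mathbb P}(1)$. Together with (3.2), this proves sufficiency. It also shows that $W_n'=W_{\tau_1+n}-W_{\tau_1}$ satisfies $\|W_n'-W_n\|=O_{\mathbb P}(1)$.

For necessity, let $q\le2\|\cdot\|$ be a seminorm with $\limsup_n\mathbb P(q(W_n)>\varepsilon\sqrt n)\le\alpha<1$. Let $\tau$ be the first regeneration time at which $q(W_\tau)>4\varepsilon\sqrt n$. On $\{\tau\le n\}$, given the past, $W_{2n}-W_\tau$ is distributed as $W'_s$ for some $s\in[n,2n]$. Its seminorm is therefore at most $2\varepsilon\sqrt n$ with probability at least $1-\alpha-o(1)$, and then $q(W_{2n})>2\varepsilon\sqrt n$. Hence $\limsup_n\mathbb P(\tau\le n)\le\alpha/(1-\alpha)$. For $n=\lceil2mk\rceil$ we have $\mathbb P(\tau_{k+1}\le n)\to1$, so
$$\limsup_k\mathbb P\big(q(T_k)>6\varepsilon\sqrt{mk}\big)\le\alpha/(1-\alpha).\tag{3.3}$$

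Take $q(z)=|z(f)|$. Then $T_k(f)/\sqrt k$ is bounded in probability, which forces $\mathbb E\xi_1(f)^2<\infty$ (Ledoux and Talagrand (1991), Section 10.1). Anscombe's theorem identifies the limit of $\mathbb Z_n$ as $\mathbb G$. By Example 1.5.10 of van der Vaart and Wellner (1996), $(\mathcal F,\rho)$ is totally bounded, $\mathbb G$ is uniformly continuous and $\mathbb Z_n$ is asymptotically $\rho$-equicontinuous. Finally, (3.3) with $q=\|\cdot\|_\eta$ transfers the equicontinuity to $T_k/\sqrt k$. ∎

## 4. Uniform bootstrap central limit theorems for Donsker classes

A missed regeneration merges neighbouring blocks, and the merges may depend on the values in those blocks. We therefore need bounds that hold for all groupings at once.

Call a family $\mathcal I$ of disjoint nonempty subintervals of $\{1,\dots,n\}$ *$K$-admissible* if $\sum_{I\in\mathcal I}\psi(|I|)\le Kn$. Write $x(I)=\sum_{i\in I}x_i$, and define a seminorm on $\mathbb R^n$ by
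$$V_K(x)^2=\max_{\mathcal I\ K\text{-admissible}}\ \sum_{I\in\mathcal I}x(I)^2 .$$
Let $(w_I)$ be i.i.d. copies of a centred variable $w$ with $\mathbb Ee^{4|w|}<\infty$, indexed by the intervals. Put
$$\Omega_{\mathcal I}=\Big\{\sum_{I\in\mathcal I}|I|e^{4|w_I|}\le Kn\Big\},\qquad\text{so that}\quad\mathbb P(\Omega_{\mathcal I}^c)\le\frac{\mathbb Ee^{4|w|}}K .$$
Let $\zeta_1,\zeta_2,\dots$ be i.i.d. symmetric exponential variables. Both families are independent of everything else.

**Proposition 4.1.**

*(i) If $x_1,x_2,\dots$ are i.i.d., centred and square integrable, then $\lim_{K\to0}\sup_nn^{-1}\mathbb EV_K(x_1,\dots,x_n)^2=0$.*

*(ii) Let $\xi_1,\dots,\xi_n$ be i.i.d. centred bounded processes for which the suprema below are measurable. For $K\ge1$,*
$$\mathbb E\max_{\mathcal I\ K\text{-admissible}}\mathbb E_w\Big[1_{\Omega_{\mathcal I}}\Big\|\sum_{I\in\mathcal I}w_I\,\xi(I)\Big\|\Big]\le C_K\,\mathbb E\Big\|\sum_{i=1}^n\zeta_i\xi_i\Big\|,$$
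*where $C_K$ depends only on $K$ and the law of $w$.*

The proof is given in the Appendix.

### 4.1. Main asymptotic results

**Theorem 4.2.** *Assume $\mathcal H_1$ and $\mathcal H_2$. If $\mathcal F$ is Donsker for $X$, with limit $\mathbb G$, then $\|\hat{\mathbb Z}_n-\mathbb Z_n\|\to0$ in probability and $\mathbb Z_n^*$ converges conditionally to $\mathbb G$.*

*Proof.* Put $z_j(f)=\bar f(\hat B_j)$ and $I_j=(a(\hat\tau_j),a(\hat\tau_{j+1})]$. The $I_j$ are disjoint subintervals of $\{1,\dots,n\}$ with $|I_j|\le\kappa_j$; empty ones are ignored. By (2.2),
$$z_j=\xi(I_j)+R_{\hat\tau_{j+1}}-R_{\hat\tau_j}+\beta_j,\qquad\sum_j\|\beta_j\|\le H(B_0),\tag{4.1}$$
with $H$ as in the proof of Lemma 3.3. Steps 1–3 do not use $\mathcal H_2$.

*Step 1. Most blocks are recovered exactly.* Let $D_n=\#\{i\le n:Y_i\ne\hat Y_i\}$. Since $\mathbb E[D_n\mid X]=n\Delta_n$, we have $D_n=o_{\mathbb P}(n)$. Call a block *common* if its time interval occurs in both decompositions. A disagreement affects at most two blocks of each decomposition. Hence at most $2D_n$ pseudo-blocks, and at most $2D_n$ of $B_1,\dots,B_{l_n-1}$, are not common.

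We shall use the following observation. Let $(v_{jk})_k$, $j\ge1$, be i.i.d. nonnegative sequences with $\mathbb E\sum_kv_{1k}<\infty$. Any $d$ entries with $j\le n$ have sum at most $dM+\sum_{j\le n}\sum_kv_{jk}1\{v_{jk}>M\}$, for every $M$. Therefore
$$\text{any }o_{\mathbb P}(n)\text{ of these entries have sum }o_{\mathbb P}(n).\tag{4.2}$$
Applied to the lengths $\ell(B_j)$, this shows that the common blocks cover $n-o_{\mathbb P}(n)$ time points. Consequently $k_n/n\to1/m$, $\hat n/n\to1$ and $\hat\tau_1/n\to0$ in probability.

*Step 2. The centring.* By Lemmas 2.2 and 3.2,
$$\mathbb P\Big(\max_{j\le n,\,k\ge1}\|\xi_j^{(k)}\|>\varepsilon\sqrt n\Big)\le\frac n\delta\,\mathbb P(\|\xi_1\|>\varepsilon\sqrt n)\to0 .$$
Using (2.2) at the first and last cuts, and then (3.2), we obtain
$$\sum_jz_j=T_{\lfloor n/m\rfloor}+o_{\mathbb P}(\sqrt n)=W_n+o_{\mathbb P}(\sqrt n)$$
in norm. This proves the first assertion. It also shows that $\hat\mu_n-\mu$ and $\bar z=k_n^{-1}\sum_jz_j$ have norms $O_{\mathbb P}(n^{-1/2})$.

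*Step 3. The bootstrap length.* By Step 1, $\bar\ell=\hat n/k_n\to m$ and $k_n^{-1}\sum_j(\ell(\hat B_j)\wedge M)\to\mathbb E(\ell(B_1)\wedge M)$ in probability. Apply Chebyshev's inequality to the resampled lengths truncated at $M$, and Markov's inequality to the remainders. This gives $n^{-1}\sum_{i\le sn}\ell(B_i^*)\to sm$ in probability for each $s>0$. By monotonicity, $k^*/n\to1/m$ and $n^*/n\to1$ in probability.

Let $T_k^*(f)=\sum_{i\le k}\{\bar f(B_i^*)-\bar z(f)\}$. Then
$$\sqrt{n^*}\,\mathbb Z_n^*=T^*_{k^*}-(n^*-k^*\bar\ell)(\hat\mu_n-\mu)=T^*_{k^*}+o_{\mathbb P}(\sqrt n).\tag{4.3}$$

*Step 4. Finite-dimensional convergence.* Let $\sum'$ denote summation over the pseudo-blocks that are not common. For every $M$,
$$\sum\nolimits'\psi(|I_j|)\le2D_n\psi(M)+\sum_j\psi(\kappa_j)1\{\kappa_j>M\}.$$
By $\mathcal H_2$ the left side is $o_{\mathbb P}(n)$. Proposition 4.1(i) now gives $\sum'\xi(I_j)(f)^2=o_{\mathbb P}(n)$ for each $f$. By Lemma 2.2, $\mathbb E\sum_k\xi_1^{(k)}(f)^2<\infty$, so (4.2) applies to the terms $R_t(f)^2$. Hence (4.1) yields $\sum'z_j(f)^2=o_{\mathbb P}(n)$. By (4.2), the same holds for the true blocks that are not common.

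Restrict all processes to finitely many functions. We conclude that
$$k_n^{-1}\sum_jg(z_j)\to\mathbb Eg(\xi_1)\quad\text{in probability}$$
for every measurable $g$ with $|g(x)|\le1+|x|^2$. This gives convergence of the conditional covariances and the conditional Lindeberg condition. Thus the finite-dimensional distributions of $T^*_{\lfloor n/m\rfloor}/\sqrt n$ converge conditionally to those of $\mathbb G$. Kolmogorov's inequality and Step 3 allow us to replace $\lfloor n/m\rfloor$ by $k^*$.

*Step 5. Asymptotic equicontinuity.* We show that, for every $\varepsilon>0$,
$$\lim_{\eta\to0}\limsup_n\mathbb P\Big(\max_{k\le2k_n}\|T_k^*\|_\eta>\varepsilon\sqrt n\Big)=0.\tag{4.4}$$
We use Poissonization, as Giné and Zinn (1990) do. Let $\Lambda$ be Poisson with mean $3k_n$, conditionally independent of the draws. For partial sums $S_k$ of i.i.d. vectors, Montgomery-Smith (1993) proved that $\mathbb P(\max_{k\le s}\|S_k\|>x)\le9\,\mathbb P(\|S_s\|>x/30)$. Hence
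$$\mathbb P^*\Big(\max_{k\le2k_n}\|T_k^*\|_\eta>x\Big)\le\mathbb P^*(\Lambda<2k_n)+9\,\mathbb P^*(\|T_\Lambda^*\|_\eta>x/30).$$
The first term on the right tends to zero in probability.

Among the first $\Lambda$ draws, the index $j$ appears $w_j+3$ times, where the $w_j$ are i.i.d. centred Poisson variables. Thus
$$T_\Lambda^*=\sum_jw_jz_j-(\Lambda-3k_n)\bar z .$$
The last term is $O_{\mathbb P}(1)$, and so is $\sum_jw_j\beta_j$. Two kinds of terms in (4.1) remain.

For the complete blocks, Proposition 4.1(ii) gives
$$\mathbb P\Big(\Big\|\sum_jw_j\xi(I_j)\Big\|_\eta>\varepsilon\sqrt n\Big)\le\mathbb P\Big(\sum_j\psi(\kappa_j)>Kn\Big)+\frac{\mathbb Ee^{4|w|}}K+\frac{C_K}{\varepsilon\sqrt n}\,\mathbb E\Big\|\sum_{i\le n}\zeta_i\xi_i\Big\|_\eta .$$
Since $\sum_j\kappa_j\le n$, assumption $\mathcal H_2$ implies $\sum_j\psi(\kappa_j)=O_{\mathbb P}(n)$. By (3.1), the bound vanishes when we let $n\to\infty$, then $\eta\to0$, then $K\to\infty$.

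For the incomplete blocks, recall that the nonzero $R_{\hat\tau_j}$ are distinct entries of the array $(\xi_i^{(k)})$. Given the data, adding the other entries with independent centred multipliers can only increase the expected seminorm. Therefore, by Lemma 2.2,
$$\mathbb E\Big\|\sum_jw_jR_{\hat\tau_j}\Big\|_\eta\le\sum_{k\ge1}\mathbb E\Big\|\sum_{i\le n}w_i\xi_i^{(k)}\Big\|_\eta=\sum_{k\ge1}\mathbb E\,\omega_\eta(J_k),$$
where $J_k$ is binomial with parameters $n$ and $(1-\delta)^k$. The $k$-th term is at most $C\sqrt n(1-\delta)^{k/2}$. After division by $\sqrt n$, the upper limit of the sum is thus at most
$$\sum_{k\ge1}(1-\delta)^{k/2}\cdot\limsup_{s\to\infty}\frac{\omega_\eta(s)}{\sqrt s},$$
which tends to zero with $\eta$. The same argument applies to $R_{\hat\tau_{j+1}}$. This proves (4.4).

Since $\mathbb P(k^*\le2k_n)\to1$, relations (4.3) and (4.4) give $\lim_{\eta\to0}\limsup_n\mathbb E(2\wedge\|\mathbb Z_n^*\|_\eta)=0$. Approximating $\mathbb Z_n^*$ and $\mathbb G$ by their values on a finite $\eta$-net of $\mathcal F$, and using Step 4, completes the proof. ∎

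**Remark 4.1.** The hypothesis on $\mathcal F$ says only that the limit which the bootstrap is meant to estimate exists. Exact splitting, and in particular the atomic case, corresponds to $\hat r_i=r_i$, for which $\mathcal H_1$ and $\mathcal H_2$ are trivial.

### 4.2. The accuracy required of the estimator

**Theorem 4.3.**

*(a) If $\Delta_n\log\log n\to0$ in probability, then $\mathcal H_1$ and $\mathcal H_2$ hold.*

*(b) Let $0<c\le1$. Let $\mathcal G_n$ be deterministic finite families of measurable sets $G\subset S\times E$ with $(\mu\otimes\Phi)(G)\ge c$, such that $\log|\mathcal G_n|=o(n/\log\log n)$. Suppose that, with probability tending to one, there is $G\in\mathcal G_n$ such that $\hat r_i\ge c$ whenever $(X_i,X_{i+1})\in G$. Then $\mathcal H_2$ holds.*

*Proof.* (a) A pseudo-block with $\kappa_j\ge2$ contains at least $\kappa_j-1\ge\kappa_j/2$ disagreements. So $\sum_j\psi(\kappa_j)1\{\kappa_j>1\}\le2D_nL(n)$. This is $o_{\mathbb P}(n)$ by Markov's inequality given $X$.

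(b) Call an even index $j$ *$G$-marked* if $(X_{\tau_j},X_{\tau_j+1})\in G$ and $U_{\tau_j}\le c\,r_{\tau_j}$. Given $(X,Y)$, the ratios $U_{\tau_j}/r_{\tau_j}$ are i.i.d. uniform. The pair $(X_{\tau_j},X_{\tau_j+1})$ is a function of $(B_{j-1},B_j)$ and has law $\mu(\cdot\mid S)\otimes\Phi$. For fixed $G$ the marks are therefore independent, each with probability at least $c^2$.

Divide the even indices into consecutive groups of size $s$. Let $u_s(G)$ count the groups without a mark among the first $n$ groups. Then
$$\mathbb E\exp\big(c^2s\,u_s(G)/2\big)\le\exp\big(ne^{-c^2s/2}\big).$$
Put $t_n=\log|\mathcal G_n|+2\log n$. With probability at least $1-1/n$,
$$s\,u_s(G)\le2c^{-2}\big(ne^{-c^2s/2}+t_n\big)\qquad\text{for all }s\le n,\ G\in\mathcal G_n .$$

Take the set $G$ provided by the hypothesis. Every marked regeneration up to time $n$ is then an estimated cut. A pseudo-block with $\kappa_j\ge12s$ thus contains at least $(\kappa_j-2)/(2s)-2\ge\kappa_j/(4s)$ groups without a mark. Hence $\sum_j\kappa_j1\{\kappa_j\ge12s\}\le4s\,u_s(G)$. For $\kappa\ge12M$ we have
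$$L(\kappa)\le L(12M+12)+\sum_{s>M}\{L(12s+12)-L(12s)\}1\{\kappa\ge12s\}.$$
Combining these bounds,
$$\frac1n\sum_j\psi(\kappa_j)1\{\kappa_j\ge12M\}\le\frac8{c^2}\Big(\sum_{s\ge M}L(12s+12)e^{-c^2s/2}+\frac{t_nL(12n+12)}n\Big).$$
This implies $\mathcal H_2$. ∎

The rate in (a) cannot be improved, even for independent data and one bounded function.

**Theorem 4.4.** *For every $\gamma>0$ there are a chain satisfying (2.1), a bounded function $f$ and estimates with $\Delta_n\le\gamma/\log\log n$ for all large $n$, such that $\hat{\mathbb Z}_n(f)$ converges in law to $\mathcal N(0,1)$ while $\mathbb Z_n^*(f)$ converges conditionally to $\mathcal N(0,1+2\gamma)$.*

*Proof.* Let the $X_i$ be i.i.d. uniform on $E=S=[0,1]$, with $\delta=1$ and $\Phi=\mu$, so that $r\equiv1$. Let $f=1$ on $[0,1/2]$ and $f=-1$ elsewhere. Theorem 1 of Lewko and Lewko (2015), applied to i.i.d. signs $x_i$, states that the maximum of $\sum_Ix(I)^2$ over partitions of $\{1,\dots,b\}$ into intervals is a.s. equivalent to $2b\log\log b$.

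Take $b=\lfloor n^{1/3}\rfloor$ and consider $\lfloor\gamma n/(b\log\log n)\rfloor$ consecutive stretches of length $b$, starting at time 2. Call a stretch *good* if the above maximum for $x_i=f(X_i)$ is within a factor $1\pm\varepsilon_n$ of $2b\log\log b$. If $\varepsilon_n\to0$ slowly enough, the proportion of good stretches tends to one in probability.

In each good stretch, put $\hat r_i=1$ at the right endpoints of the intervals of a maximizing partition, and $\hat r_i=0$ at the other times. Outside the good stretches put $\hat r_i=1$. Then $\Delta_n\le\gamma/\log\log n$, and
$$\sum_jz_j(f)^2=(1+2\gamma)n+o_{\mathbb P}(n),\qquad\max_j|z_j(f)|\le n^{1/3}.$$
Steps 1–3 of the proof of Theorem 4.2 apply, with $m=1$. The claim follows from (4.3), Lindeberg's theorem and Kolmogorov's inequality. ∎

The same example shows that $L$ in $\mathcal H_2$ cannot be replaced by a nondecreasing function of smaller order.

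We now return to classes with finite entropy. The transfer of covering numbers to blocks used below is a known device; see Levental (1988) and Bertail and Portier (2019).

**Corollary 4.5.** *Let $\mathcal F$ have a measurable envelope $F\ge1$ with $\mathbb EF(B_1)^2<\infty$. Suppose that its $L_2(Q)$ covering numbers satisfy*
$$\int_0^1\sup_Q\sqrt{\log N_2(\varepsilon\|F\|_{L_2(Q)},Q,\mathcal F)}\,d\varepsilon<\infty,$$
*where $Q$ ranges over finitely supported probabilities. Under $\mathcal H_1$ and $\mathcal H_2$, the conclusions of Theorem 4.2 hold, and $\mathbb G$ has uniformly $L_2(\mu)$-continuous paths.*

*Proof.* By the Cauchy–Schwarz inequality, $h(B)^2\le F(B)\cdot(h^2/F)(B)$, with equality for $h=F$. For a finitely supported law $Q$ on blocks, define $Q'(A)=\int F(B)\,(1_A/F)(B)\,Q(dB)$. Then $\int h(B)^2Q(dB)\le Q'(h^2)$, again with equality for $h=F$. So the class of maps $B\mapsto f(B)$ satisfies the same entropy condition, and it is Donsker by Theorem 2.5.2 of van der Vaart and Wellner (1996). Since $\mathbb E\ell(B_1)^2<\infty$ and $\sup_f|\mu(f)|<\infty$, the sequence $T_k/\sqrt k$ converges. Lemma 3.3 and Theorem 4.2 apply.

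For $h=f-g$ and every $M$, we also have
$$\mathbb Eh(B_1)^2\le Mm\,\mu(h^2)+4\,\mathbb E\big[F(B_1)^21\{F(B_1)>M\}\big].$$
Hence $\rho(f,g)\to0$ uniformly as $\mu(h^2)\to0$. ∎

**Remark 4.2.** Corollary 4.5 contains the main theorem of Ciołek (2016) and its unbounded version. In that setting $\hat r_i$ is given by (2.3), $\Phi(S)=1$, $\phi_0=\inf_S\phi>0$, and $p_n\le R$ on $S^2$. If $p$ is the transition density, then
$$\Delta_n\le\sup_{S^2}|p_n-p|/(\delta\phi_0).$$
Moreover $\hat r_i\ge\delta\phi_0/R$ on $S^2$, so Theorem 4.3(b) applies with $\mathcal G_n=\{S^2\}$. No rate for $p_n$ is needed. For bounded classes, $\mathbb E\ell(B_1)^2<\infty$ replaces the fourth moments. This condition is necessary for the Donsker property when $1_S\in\mathcal F$, because $\xi_1(1_S)=N(B_1)-\mu(S)\ell(B_1)$.

### 4.3. An estimator that works for every chain

Let $\mathcal P_n$ be nested finite partitions of $E$ that together generate $\mathcal E$, with $S$ a union of cells. Suppose that $d_n=|\mathcal P_n|$ satisfies $d_n^2\log\log n=o(n)$. Such partitions exist because $\mathcal E$ is countably generated. For cells $A\subset S$ and $A'$, put
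$$n_A=\#\{i\le n:X_i\in A\},\qquad n_{AA'}=\#\{i\le n:X_i\in A,\ X_{i+1}\in A'\},$$
and define
$$\hat r_i=\min\{1,\ \delta\,n_A\Phi(A')/n_{AA'}\}\qquad\text{if }(X_i,X_{i+1})\in A\times A'.\tag{4.5}$$

**Theorem 4.6.** *For every positive Harris chain satisfying (2.1), the estimator (4.5) satisfies $\mathcal H_1$ and $\mathcal H_2$. The resulting ARBB is therefore valid over every class that is Donsker for the chain.*

*Proof.* Let $s_{AA'}=\sum_{i\le n}r_i1_A(X_i)1_{A'}(X_{i+1})$. By the definition of $r$, the difference $s_{AA'}-\delta n_A\Phi(A')$ is a sum of martingale increments, with variance at most $\mathbb En_{AA'}$. Let $\bar r_i=s_{AA'}/n_{AA'}$ be the average over the cell containing $(X_i,X_{i+1})$, with $\bar r_i=0$ if $X_i\notin S$. Then
$$\mathbb E\sum_{i\le n}|\hat r_i-\bar r_i|\le\sum_{A,A'}\sqrt{\mathbb En_{AA'}}\le d_n\sqrt n=o(n).$$
If $g$ is constant on the product cells, then $\sum_i|\bar r_i-r_i|\le2\sum_i|r_i-g(X_i,X_{i+1})|$. Given $\varepsilon>0$, we can choose a single $g$ that has this property for all large $n$ and satisfies $\iint|r-g|\,\mu(dx)\Pi(x,dy)<\varepsilon$. The ergodic theorem now gives $\mathcal H_1$.

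For $\mathcal H_2$ we first show that
$$\sum_{A\subset S}|n_A/n-\mu(A)|\to0\quad\text{in probability}.\tag{4.6}$$
By the inequalities of Doob and Cauchy–Schwarz,
$$\sum_{A\subset S}\mathbb E\max_{k\le n}\Big|\sum_{j\le k}\{1_A(B_j)-m\mu(A)\}\Big|\le2\sqrt{nd_n\,\mathbb EN(B_1)^2}=o(n).$$
The two boundary blocks contain $o_{\mathbb P}(n)$ points, and $ml_n/n\to1$. This proves (4.6).

Put $c=\delta\mu(S)/3$. Let $G_n$ be the union of the cells $A\times A'$ with $A\subset S$ and $\delta n_A\Phi(A')\ge c\,n_{AA'}$. On $G_n$ we have $\hat r_i\ge c$. The sum of $(n_A/n)\Phi(A')$ over the other cells of $S\times E$ is at most $c/\delta$. By (4.6),
$$(\mu\otimes\Phi)(G_n)\ge\tfrac23\mu(S)-o_{\mathbb P}(1),$$
which exceeds $c$ with probability tending to one. There are at most $2^{d_n^2}$ unions of cells, so Theorem 4.3(b) applies to those of measure at least $c$. ∎

## 5. Bootstrapping Hadamard differentiable functionals

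Assume that $\sup_f|\mu(f)|<\infty$, so that $\mu$, $\hat\mu_n$ and $\mu_n^*$ are elements of $\ell^\infty(\mathcal F)$. Let $\vartheta$ map a subset of $\ell^\infty(\mathcal F)$ containing them into a normed space.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.2, let $\vartheta$ be Hadamard differentiable at $\mu$, tangentially to the uniformly $\rho$-continuous functions. Then $\sqrt n\{\vartheta(\hat\mu_n)-\vartheta(\mu)\}$ converges weakly to $\vartheta'_\mu(\mathbb G)$, and $\sqrt n\{\vartheta(\mu_n^*)-\vartheta(\hat\mu_n)\}$ converges conditionally to the same limit.*

*Proof.* Since $\hat n/n\to1$ and $n^*/n\to1$ in probability, Theorem 4.2 remains true with the normalization $\sqrt n$. Its proof also gives unconditional weak convergence of $\mathbb Z_n^*$, and hence asymptotic measurability. These are the hypotheses of the delta method and of its bootstrap version (van der Vaart and Wellner (1996), Theorems 3.9.4 and 3.9.11). ∎

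In particular, the theorem covers real functionals that are Fréchet differentiable for the distance $\sup_{f\in\mathcal F}|P(f)-Q(f)|$, as considered by Ciołek (2016).

## 6. Conclusion

Under a known one-step minorization, estimating the regeneration times does not reduce the range of classes over which the regenerative bootstrap is valid. With the estimator (4.5), the uniform central limit theorem for the chain implies its bootstrap version. For unrestricted estimators, the threshold for the average error is $1/\log\log n$. We have not treated multi-step minorizations, almost sure convergence or rates of approximation.

## Appendix

We prove Proposition 4.1. The letter $C$ denotes constants depending at most on the law of $w$, and $C_K$ may also depend on $K$. Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$ and let $\sigma$ be an independent vector of i.i.d. symmetric signs. For $h\in\mathbb R^n$, let $x(h,\pi,\sigma)$ be the vector with entry $\sigma_ih_i$ in position $\pi(i)$.

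### A.1. Square variation

The use of overlapping dyadic windows follows Lewko and Lewko (2015).

**Lemma A.1.** *For $K\ge1$, $\ \mathbb EV_K(x(h,\pi,\sigma))^2\le CK|h|_2^2$.*

*Proof.* An interval $I$ has *level* $k=k(I)\ge0$ if $2^{k-1}<|I|\le2^k$. In that case $2^k\log(k+2)\le C\psi(|I|)$, and $I$ lies in a window $D=(a2^k,(a+2)2^k]\cap\{1,\dots,n\}$ for some integer $a\ge0$. For each level that occurs there are at most $3n2^{-k}$ windows. Each contains at most three disjoint intervals of level $k$.

Given vectors $y^{(k)}$, put $M_D=\max_{I\subset D}|y^{(k)}(I)|$ for windows of level $k$. For $u\ge2$, any $K>0$ and any $K$-admissible $\mathcal I$,
$$\sum_{I\in\mathcal I}y^{(k(I))}(I)^2\le CuKn+3\sum_k\sum_D\big(M_D^2-u2^{k+5}\log(k+2)\big)_+ .\tag{A.1}$$
Suppose that the entries in $D$ are independent, centred and bounded by numbers whose squares sum to at most $2^{k+2}$. Hoeffding's maximal inequality gives $\mathbb P(M_D^2>s)\le2\exp(-s/2^{k+5})$, whence
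$$\mathbb E\big(M_D^2-u2^{k+5}\log(k+2)\big)_+\le2^{k+6}(k+2)^{-u}.\tag{A.2}$$

Normalize $|h|_2^2=n$ and write $x=x(h,\pi,\sigma)$. Take $u=2$ and $y_i^{(k)}=x_i1\{x_i^2\le2^k\}$. The quantity $v_D=\sum_{i\in D}(y_i^{(k)})^2$ depends only on $\pi$. Applying (A.2) given $\pi$, we see that the windows with $v_D\le2^{k+2}$ contribute at most $Cn$ to the expectation of (A.1).

For the other windows, Doob's inequality gives $\mathbb E_\sigma M_D^2\le16v_D$. We have $\mathbb Ev_D\le2^{k+1}$, and sampling without replacement produces nonpositive covariances. Therefore
$$\mathbb E\big[v_D1\{v_D>2^{k+2}\}\big]\le2^{-k}\operatorname{Var}v_D\le2\,\mathbb E\big[x_1^41\{x_1^2\le2^k\}\big].$$
The total contribution of these windows is at most
$$Cn\sum_k2^{-k}\,\mathbb E\big[x_1^41\{x_1^2\le2^k\}\big]\le Cn\,\mathbb Ex_1^2=Cn .$$

It remains to bound the entries removed by truncation. Since the intervals are disjoint,
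$$\sum_{I\in\mathcal I}\Big(\sum_{i\in I}|x_i|1\{x_i^2>2^{k(I)}\}\Big)^2\le n+\sum_{i\ne j}|x_ix_j|1\{|i-j|<|x_ix_j|\}.$$
All pairs $(x_i,x_j)$ with $i\neq j$ have the same law. The right side thus has expectation at most $n+2n\mathbb Ex_1^2x_2^2\le3n$. ∎

*Proof of Proposition 4.1(i).* If $|x_i|\le1$, apply (A.1) and (A.2) with $y^{(k)}=x$ to get
$$n^{-1}\mathbb EV_K(x)^2\le CuK+C\sum_{k\ge0}(k+2)^{-u}.$$
Letting $K\to0$ and then $u\to\infty$ settles the bounded case. In general, write $x_i=x_i'+x_i''$, where both parts are centred, $x_i'$ is bounded and $\mathbb E(x_i'')^2\le\varepsilon$. By symmetrization, exchangeability and Lemma A.1, $\mathbb EV_1(x'')^2\le Cn\varepsilon$. Since $V_K(x)\le V_K(x')+V_1(x'')$ for $K\le1$, the result follows. ∎

### A.2. The multiplier inequality

We use two results of Talagrand.

*Convex distance* (Talagrand (1995), Theorems 4.1.1 and 5.1). Let $\theta$ be uniform on $\{-1,1\}^n$ or on the permutations of $\{1,\dots,n\}$. Let $\mathcal S$ be a subset of probability at least $e^{-s}$. With probability at least $1-e^{-t}$ there is a law $\mathbb P'$ on $\mathcal S$, depending on $\theta$, such that
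$$\sum_i\mathbb P'(\theta_i'\ne\theta_i)^2\le16(t+s).\tag{A.3}$$

*Comparison with exponential variables* (Talagrand (1994)). Suppose that a random vector $c\in\mathbb R^n$ satisfies
$$\mathbb P\big(|\langle c,h\rangle|>C_0(\sqrt t\,|h|_2+t|h|_\infty)\big)\le6e^{-t}\qquad(h\in\mathbb R^n,\ t\ge1).\tag{A.4}$$
Then, for every bounded $\mathcal T\subset\mathbb R^n$,
$$\mathbb E\sup_{h\in\mathcal T}|\langle c,h\rangle|\le CC_0\,\mathbb E\sup_{h\in\mathcal T}|\langle\zeta,h\rangle| .\tag{A.5}$$
This form also follows from the moment comparison theorem of Latała and Tkocz (2015), because the $L_p$ norm of $\langle\zeta,h\rangle$ is of order $\sqrt p|h|_2+p|h|_\infty$ (Gluskin and Kwapień (1995)).

Now fix $K\ge1$, and let $\mathcal I$ be a $K$-admissible family depending in any way on $(\pi,\sigma)$. Put $\tilde w_p=w_I$ if $p\in I\in\mathcal I$, and $\tilde w_p=0$ if $p$ is not covered. Write $\Omega=\Omega_{\mathcal I}$ and
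$$c_i=1_\Omega\,\sigma_i\,\tilde w_{\pi(i)} .$$

**Lemma A.2.** *For every $J\subset\{1,\dots,n\}$, $\ \mathbb E\big[1_\Omega\prod_{i\in J}e^{2|c_i|}\big]\le C_K^{|J|}$.*

*Proof.* Let $k=|J|\ge1$. Let $p_1<\dots<p_k$ be the elements of $\pi(J)$, and put $d_a=p_a-p_{a-1}$ with $p_0=0$. Let $\mathcal R$ be the set of $a\ge2$ for which $p_{a-1}$ and $p_a$ lie in the same interval of $\mathcal I$.

No two points $p_a$ with $a\notin\mathcal R$ share an interval, so
$$\mathbb E_w\prod_{a\notin\mathcal R}e^{2|\tilde w_{p_a}|}\le(\mathbb Ee^{2|w|})^k .$$
For $a\in\mathcal R$ put $s_a=(kd_a/n)e^{4|\tilde w_{p_a}|}$. On $\Omega$ we have $\sum_{a\in\mathcal R}s_a\le Kk$, and hence $\prod_{a\in\mathcal R}s_a\le e^{Kk}$. With $g(u)=\max(1,u^{-1/2})$, this gives
$$1_\Omega\prod_{a\in\mathcal R}e^{2|\tilde w_{p_a}|}\le e^{Kk/2}\prod_{a=1}^kg(kd_a/n).$$
The right side depends only on $\pi(J)$, which is a uniform $k$-subset. Since $\sum_ad_a\le n$ and $g(u)e^{-u}$ is decreasing with integral at most 3,
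$$\mathbb E\prod_{a=1}^kg(kd_a/n)\le\binom nk^{-1}e^k\Big(\sum_{d\ge1}g(kd/n)e^{-kd/n}\Big)^k\le\binom nk^{-1}\Big(\frac{3en}k\Big)^k\le(3e)^k .$$
The three bounds prove the lemma. ∎

**Lemma A.3.** *The vector $c$ satisfies (A.4) with $C_0=C_K$.*

*Proof.* Dividing $h\ne0$ by $|h|_2/\sqrt t+|h|_\infty$, we may assume that $|h|_\infty\le1$ and $|h|_2^2\le t$. With $x=x(h,\pi,\sigma)$ we have
$$\langle c,h\rangle=1_\Omega\sum_{I\in\mathcal I}w_Ix(I).$$
We must show that this is at most $C_Kt$ in modulus, outside an event of probability $6e^{-t}$.

*Step 1. An approximation with small square variation.* Put $\Theta(h,\pi)=\mathbb E_\sigma V_K(x(h,\pi,\sigma))$. This function is convex in $h$. By Jensen's inequality it does not increase when coordinates of $h$ are set to zero. By Lemma A.1, the set $\{\pi:\Theta(h,\pi)\le v\}$ has probability at least $1/2$ for some $v=C_K\sqrt t$.

Apply (A.3) to this set. Put $\alpha_i=\mathbb P'(\pi'(i)\ne\pi(i))$ and $h_i'=(1-\alpha_i)h_i$. If $J=\{i:\pi'(i)=\pi(i)\}$, then $h'=\mathbb E'(h1_J)$, and so
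$$\Theta(h',\pi)\le\mathbb E'\Theta(h1_J,\pi)=\mathbb E'\Theta(h1_J,\pi')\le v .$$
Given $\pi$, the set $\{\sigma:V_K(x(h',\pi,\sigma))\le2v\}$ therefore has probability at least $1/2$. Apply (A.3) to it, and let $\alpha_i'$ be the resulting disagreement probabilities. The average $y$ of $x(h',\pi,\sigma')$ under the resulting law satisfies
$$V_K(y)\le2v,\qquad|x_{\pi(i)}-y_{\pi(i)}|\le(\alpha_i+2\alpha_i')|h_i| .$$

*Step 2. An approximation with bounded partial sums.* Given $\pi$, cut the positions into consecutive runs, closing a run as soon as its sum of $x_p^2$ reaches 1. There are at most $t+1$ runs, and each has sum of squares at most 2.

By Kolmogorov's inequality and symmetry, the following has conditional probability at least $1/4$ for each run: its partial sums stay in $[-2,2]$, and the product of its total with the sum of all preceding runs is nonpositive. If this happens for every run, the accumulated sum is in $[-2,2]$ at the end of each run. So the set of $\sigma$ for which all partial sums of $x$ lie in $[-4,4]$ has probability at least $4^{-t-1}$.

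Apply (A.3) to this set, with disagreement probabilities $\alpha_i''$. Averaging gives a vector $y'$ with
$$|y'(I)|\le8\ \text{ for every interval }I,\qquad|x_{\pi(i)}-y'_{\pi(i)}|\le2\alpha_i''|h_i| .$$

*Step 3. The main term.* Outside an event of probability $3e^{-t}$, all three applications of (A.3) succeed. Then $b=\alpha+2\alpha'+2\alpha''$ satisfies $|b|_\infty\le5$ and $|b|_2^2\le Ct$. Let $e_I$ be whichever of $y(I)$ and $y'(I)$ has the smaller modulus. Then
$$\sum_{I\in\mathcal I}e_I^2\le C_Kt,\qquad|e_I|\le8,\qquad|x(I)-e_I|\le\sum_{i:\,\pi(i)\in I}b_i|h_i| .$$
These quantities depend only on $(\pi,\sigma)$. Since $\mathbb Ee^{sw}\le e^{Cs^2}$ for $|s|\le1$, Chernoff's bound gives $|\sum_Iw_Ie_I|\le C_Kt$ outside a further event of probability $2e^{-t}$.

*Step 4. The remainder.* Put $\chi(u)=\min(u^2,|u|)$. Considering separately $|c_ih_i|\le1$ and $|c_ih_i|>1$, we get
$$1_\Omega\sum_I|w_I||x(I)-e_I|\le\sum_ib_i|c_ih_i|\le|b|_2^2+5\sum_i\chi(c_ih_i).$$
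Because $|h_i|\le1$, we have $e^{\chi(c_ih_i)}\le1+h_i^2c_i^2e^{|c_i|}\le1+h_i^2e^{2|c_i|}$. Expanding the product and using Lemma A.2,
$$\mathbb E\Big[1_\Omega\exp\sum_i\chi(c_ih_i)\Big]\le\prod_i(1+C_Kh_i^2)\le e^{C_Kt}.$$
Also $c=0$ off $\Omega$. Hence $\sum_i\chi(c_ih_i)\le(C_K+1)t$ outside an event of probability $e^{-t}$. The exceptional probabilities add up to $6e^{-t}$. ∎

*Proof of Proposition 4.1(ii).* Let $\Psi(\xi_1,\dots,\xi_n)$ be the maximum on the left side of the inequality. The events $\Omega_{\mathcal I}$ do not involve the $\xi_i$, so $\Psi$ is a seminorm. Symmetrization gives
$$\mathbb E\Psi(\xi_1,\dots,\xi_n)\le2\,\mathbb E\Psi(\sigma_1\xi_1,\dots,\sigma_n\xi_n).$$
By exchangeability, the right side is unchanged if $\sigma_i\xi_i$ is placed in position $\pi(i)$.

Fix $\xi_1,\dots,\xi_n$, and for each $(\pi,\sigma)$ choose a family $\mathcal I$ attaining the maximum. The expectation of $\Psi$ over $(\pi,\sigma)$ is then $\mathbb E_c\|\sum_ic_i\xi_i\|$, with $c$ as above. By Lemma A.3 and (A.5), applied to the set of vectors $(\xi_i(f))_{i\le n}$, this is at most $C_K\mathbb E_\zeta\|\sum_i\zeta_i\xi_i\|$. Integrating over the $\xi_i$ completes the proof. ∎
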